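# NO DETERMINISTIC CHOICE OF FREQUENCIES MAKES THE FOURIER SERIES ESTIMATOR POINTWISE UNIVERSALLY UNBIASED

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Fourier series density estimators built on arbitrary deterministic finite sets of frequencies. Whenever the cardinalities of the sets are unbounded, the bias is unbounded almost everywhere for a generic density, in $L_1$ and in every Orlicz class of order $o(t\log\log t)$. The underlying maximal estimate has the best possible order. This extends the almost everywhere form of divergence theorems of Kolmogorov and Konyagin from intervals to arbitrary finite sets of integers. If the number of frequencies is $O(n)$, pointwise universal consistency fails even in probability. A data-driven cut-off restores it.

**Keywords:** Delta estimators, Pointwise universal consistency, Divergent Fourier series, Littlewood's conjecture.

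## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be independent observations with density $f$ relative to the Lebesgue measure $\lambda$ on $\mathbb T=\mathbb R/\mathbb Z$, and write $e_k(x)=e^{2\pi ikx}$. A deterministic sequence $\{m_n\}$ of finite subsets of $\mathbb Z$ defines the delta estimator

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_{m_n}(x,X_i),\qquad K_m(x,z)=\sum_{k\in m}e_k(x-z).$$

Vidal-Sanz (2004) studies the following properties for delta estimators whose smoothing parameter ranges over any directed set.

**Definition 1** ***Pointwise Universal Consistency (PUC).*** *An estimator is weakly (strongly) PUC if, for every density $f$ and almost every $x$, $\widehat f_n(x)\to f(x)$ in probability (almost surely). It is pointwise universally unbiased if $E[\widehat f_n(x)]\to f(x)$ a.e. for every density $f$.*

That paper observes that the usual Fourier series estimator, in which $m_n$ is an interval, is defeated by the example of Kolmogorov (1926). However, the finite subsets of $\mathbb Z$ also form a directed set, under inclusion. One could use unions of progressions, Bohr sets, or very sparse partial sums of a rearranged series. For the Walsh system a good choice exists, because the dyadic partial sums form a martingale. We ask whether any choice of frequency sets repairs the trigonometric estimator.

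The closest results concern two special families. For intervals, Gosselin (1958) obtained a.e. divergence along any prescribed subsequence. Konyagin (2005) obtained divergence everywhere, in every class of order $o(t\log\log t)$. For rearrangements, the theorem of Bochkarev (1975) on bounded orthonormal systems gives divergence on a set of positive measure, but it uses all the partial sums.

For general sets, the solution of Littlewood's conjecture by Konyagin (1981) and McGehee, Pigno and Smith (1981) shows that the $L_1$ norm of the kernel grows with the cardinality $\#m$. This rules out universal convergence of the bias in norm. It does not by itself rule out a.e. convergence: Konyagin (1993) gives Walsh partial sums with unbounded Lebesgue constants that converge a.e. for every integrable function. We know of no earlier a.e. divergence theorem covering arbitrary finite frequency sets.

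The aim of this paper is to prove such a theorem. Let $c_k(g)=\int g\,\overline{e_k}\,d\lambda$ and $S_mg=\sum_{k\in m}c_k(g)e_k$, and put

$$\alpha_n(f)=S_{m_n}f=E[\widehat f_n],\qquad \alpha^M(f)=\sup_n|\alpha_n(f)|.$$

We show that $\sup_n\#m_n=\infty$ already forces $\alpha^M(f)=\infty$ a.e. for a generic density. The sets need not be nested or symmetric, and need not exhaust $\mathbb Z$. The result holds in the whole range of integrability of Konyagin (2005), although we obtain divergence almost everywhere and not everywhere. By the upper bounds of Lie (2012) and Di Plinio (2014), this range is essentially optimal.

Section 2 deals with the bias term, and also treats tori and compact abelian groups. Section 3 takes the variation term into account. It shows that weak PUC fails when $\#m_n$ is unbounded and $O(n)$, and that a data-driven cut-off gives strong PUC.

## 2. POINTWISE DIVERGENCE OF THE BIAS TERM

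Let $\|u\|_{1,\infty}=\sup_{t>0}t\,\lambda\{|u|>t\}$. We measure the failure of uniform boundedness in measure by the nondecreasing function

$$W(H)=\sup\left\{\|\alpha^M(f)\|_{1,\infty}:\ \|f\|_1\le1,\ \|f\|_\infty\le H\right\}\in[0,\infty],$$

where $f$ may be complex. The spectrum of $g$ is $\{k:c_k(g)\ne0\}$. We write $\Pi$ for the orthogonal projection of $L_2$ onto the frequencies $k\ge0$.

We use the inequality of McGehee, Pigno and Smith (1981), with the order of the frequencies reversed. There is an absolute $\kappa>0$ such that, for all integers $k_1>\dots>k_N$ and complex numbers $z_l$,

$$\Big\|\sum_{l=1}^Nz_le_{k_l}\Big\|_1\ge\kappa\sum_{l=1}^N\frac{|z_l|}{l}.\tag{1}$$

Since nothing is known about $m_n$, we work only with its largest elements. The first lemma, a standard truncation by outer functions, allows us to ignore the others.

**Lemma 1** ***Truncation.*** *Let $F_1,\dots,F_J$ be trigonometric polynomials with $\|\max_j|F_j|\|_{1,\infty}\le b$, and let $t>0$. There is a function $G$ with $|G|\le1$ such that, for all $j$,*

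$$|GF_j|\le t,\qquad \Pi(GF_j)=\Pi(G\,\Pi F_j),\qquad \int G\ge e^{-b/t},\qquad \|1-G\|_2^2\le 2b/t .$$

**Proof.**

Let $u=\max_j|F_j|$ and $v=\log^+(u/t)$. Then $\int v=\int_t^\infty\lambda\{u>s\}\,ds/s\le b/t$. Take the outer function with boundary modulus $e^{-v}$ that is positive at the origin, and let $G$ be the complex conjugate of its boundary values. Then $|G|\le1$, $|G|u\le t$ and $\int G=\exp(-\int v)$.

The spectrum of $G$ lies in $(-\infty,0]$, so $G(F_j-\Pi F_j)$ has only negative frequencies. Finally, $\|1-G\|_2^2\le2-2\int G\le2b/t$. ■

A *top* of a finite set $m$ is a set $(m-a)\cap[0,\infty)$ with $a\in m$. It always contains $0$. A *signed sum* of $\xi_1,\dots,\xi_r$ is a sum $\sum\epsilon_i\xi_i$ with $\epsilon_i\in\{0,\pm1\}$, and its *length* is the number of nonzero $\epsilon_i$. The next notion is a variant of the arithmetic connectedness of Green and Sanders (2008), who also test it with Riesz products.

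**Definition 2** ***Connectedness.*** *Let $r\ge2$. A top $A$ is $r$-connected if, for all $\xi_1,\dots,\xi_r\in A$, repetitions allowed, some signed sum of length at least two belongs to $A$.*

**Lemma 2** ***Disconnected Tops.*** *If some top of $m$ is not $r$-connected, there is a function $f$ with $\|f\|_1=1$, $\|f\|_\infty\le2^r$ and $\|S_mf\|_{1,\infty}\ge2^{-17}\sqrt r$.*

**Proof.**

Let $A=(m-a)\cap[0,\infty)$, and let $\xi_1,\dots,\xi_r\in A$ have no signed sum of length at least two in $A$. Then the $\xi_i$ are positive and distinct, and no signed sum of positive length vanishes. Hence $P=\prod_i(1+\cos2\pi\xi_ix)$ has integral one. Put $f=e_aP$ and $F=e_{-a}S_mf$. Expanding the product gives

$$\Pi F=S_AP=1+\frac12\sum_{i=1}^re_{\xi_i},$$

so $\|\Pi F\|_2\ge\sqrt r/2$.

In any solution of $\xi_i+\xi_j=\xi_k+\xi_l$, two of the four indices coincide. Each of the six possible coincidences allows at most $r^2$ solutions. Thus $\|\Pi F\|_4\le1+\frac12(6r^2)^{1/4}\le2\sqrt r$.

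Apply Lemma 1 to $F$, with $b=\|F\|_{1,\infty}$ and $t=2^{15}b$. Then $\|1-G\|_4^4\le4\|1-G\|_2^2\le8^{-4}$. From $\Pi F=\Pi(GF)+\Pi((1-G)\Pi F)$ we get

$$\frac{\sqrt r}2\le t+\|1-G\|_4\|\Pi F\|_4\le2^{15}b+\frac{\sqrt r}4 .$$

■

In the next two lemmas, $Q\ge3^r$ is an integer, $K=Q^{2r}$, and $A=\{\gamma_1>\dots>\gamma_K=0\}$ is an $r$-connected top.

**Lemma 3** ***A Long Block at One Scale.*** *There is an index $i\le K/Q$ with $\gamma_{Qi}\ge\gamma_i/4$.*

**Proof.**

Suppose that $\gamma_{Qi}<\gamma_i/4$ for all $i\le K/Q$. For $s=1,\dots,r$ we shall choose $\xi_s=\gamma_{i_s}$ with $Q^{2s-2}\le i_s\le Q^{2s-1}$. Any such choice satisfies $0<\xi_{s+1}<\xi_s/4$.

Consider a signed sum that belongs to $A$ and whose first nonzero term is $\pm\xi_l$. The remaining terms have total modulus less than $\xi_l/3$. So the first sign is positive, and the sum exceeds $\xi_l/4>\gamma_{Qi_l}$. The sum is therefore one of $\gamma_1,\dots,\gamma_{Q^{2l}}$.

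Choose the $\xi_s$ in turn. By the previous paragraph, at most $2\cdot3^{s-1}Q^{2s-2}$ values of $\xi_s$ produce a signed sum in $A$ of length at least two with last term $\pm\xi_s$. There are more than $(Q-1)Q^{2s-2}$ candidates, so all these values can be avoided. The resulting $\xi_1,\dots,\xi_r$ contradict connectedness. ■

**Lemma 4** ***Test Polynomials.*** *There are trigonometric polynomials $\varphi,\psi$, with spectra in $[0,\infty)$, such that*

$$\|\varphi\|_1\le1,\qquad\|\varphi\|_\infty\le4K^{2r},\qquad\|\psi\|_\infty\le1,\qquad\int S_A\psi\;\overline\varphi=\beta:=\frac{\kappa}{32}\log Q .$$

The polynomial bound on $\|\varphi\|_\infty$ is what leads to the sharp order in Theorem 1.

**Proof.**

*Step 1)* Let $rA=A+\dots+A$, with $r$ summands. We claim that, for every $N$ and all $\xi_1,\dots,\xi_N\in A$, some choice of signs gives

$$\pm\xi_1\pm\dots\pm\xi_N\in rA.\tag{2}$$

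For $N\le r$ take all signs positive, recalling that $0\in A$. For $N>r$, some signed sum of $\xi_1,\dots,\xi_r$ of length at least two equals an element of $A$. Replace the terms of that sum by this element. The list becomes shorter, so (2) follows by induction.

*Step 2)* Take $i$ from Lemma 3. Let $h=\sum_{l=i}^{Qi}1/l\ge\log Q$, let $p_l=1/(hl)$ for $i\le l\le Qi$, and define

$$g(x)=\sum_{l=i}^{Qi}p_l\cos2\pi\gamma_lx .$$

Then $c_k(g^N)=\Pr(Z=k)$, where $Z$ is a sum of $N$ independent draws from $\sum p_l\delta_{\gamma_l}$ with independent fair signs. By (2), $\Pr(Z\in rA)\ge2^{-N}$. Since $\#(rA)\le K^r$, Parseval's identity and the Cauchy–Schwarz inequality give

$$\int g^{2N}\ge4^{-N}K^{-r}.$$

Let $N$ be the least integer with $4^N\ge K^r$. Then $\|g\|_{2N}\ge1/4$. The even function $\varphi_0=(g/\|g\|_{2N})^{2N-1}$ has nonnegative Fourier coefficients, and

$$\|\varphi_0\|_1\le1,\qquad\|\varphi_0\|_\infty\le4^{2N-1}\le4K^{2r},\qquad\sum_lp_l\,c_{\gamma_l}(\varphi_0)=\int g\varphi_0=\|g\|_{2N}\ge\frac14 .$$

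*Step 3)* Put $q=\gamma_{Qi}>0$, so that $\gamma_l\in[q,4q]$ for $i\le l\le Qi$. Let $V$ be the product of $\frac14(e_q+e_{2q}+e_{3q}+e_{4q})$ and the Fejér kernel with coefficients $(1-|k|/q)_+$. Then $\|V\|_1\le1$. The coefficients of $V$ are nonnegative, vanish for $k\le0$, and equal $1/4$ on $[q,4q]$. Thus $\varphi=V*\varphi_0$ has the required spectrum and norms, and

$$\sum_{l=1}^K\frac{c_{\gamma_l}(\varphi)}l\ge\frac h{16}\ge\frac{\log Q}{16}.$$

*Step 4)* Adding negative frequencies to $A$ does not change the ranks of its elements in decreasing order. By (1), the $L_1$ distance from $S_A\varphi$ to the span of $\{e_k:k<0\}$ is therefore at least $2\beta$. The Hahn–Banach theorem gives $\psi_0$ with spectrum in $[0,\infty)$, $\|\psi_0\|_\infty\le1$ and $\int\psi_0\,\overline{S_A\varphi}\ge2\beta$. Take for $\psi$ a Fejér mean of $\psi_0$ of high order, multiplied by a suitable constant of modulus at most one. ■

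**Theorem 1** ***Lower Bound for the Maximal Operator.*** *Let $\{m_n\}$ be finite subsets of $\mathbb Z$ with $\sup_n\#m_n=\infty$. There is $c>0$, depending on the sequence, such that*

$$W(H)\ge c\log\log H\qquad\text{for all sufficiently large }H.$$

**Proof.**

Replacing every $m_n$ by $-m_n$ does not change $W$, and passing to a subsequence does not increase it. So we may assume that $\#(m_n\cap[0,\infty))\to\infty$.

Suppose first that, for each $r\ge2$, some top of some $m_n$ is not $r$-connected. Then Lemma 2 gives $W(2^r)\ge2^{-17}\sqrt r$ for all $r\ge2$, which is more than we need.

Otherwise, fix $r$ such that all tops of all the $m_n$ are $r$-connected. Let $Q\ge3^r$, $K=Q^{2r}$ and $J=K^{4r}=Q^{8r^2}$. We shall prove that

$$2W(2^J)\ge\frac\beta e-5.\tag{3}$$

The theorem follows by taking the largest $Q$ with $2^J\le H$, since then $\log Q\sim(8r^2)^{-1}\log\log H$.

*Step 1) Choice of $J$ sets.* For large $n$, let $a_n$ be the $K$-th largest element of $m_n$. Then $a_n\to+\infty$. Let $A_n=\{\gamma_{n,1}>\dots>\gamma_{n,K}\}$ be the corresponding top, and let $\varphi_n,\psi_n$ be given by Lemma 4.

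By a diagonal argument, we may assume that $c_{\gamma_{n,i}-\nu}(\psi_n)$ has a limit $b_i(\nu)$ for every $i\le K$ and $\nu\in\mathbb Z$. By Fatou's lemma, $\sum_\nu|b_i(\nu)|^2\le1$. Put $\delta=2^{-J}/K$, and fix $R\ge1$ such that $\sum_{|\nu|>R}|b_i(\nu)|^2<\delta^2$ for all $i\le K$.

We select $J$ of the sets, one after another, and relabel them $m_1,\dots,m_J$. Write $d_0=0$ and $d_j=d_{j-1}+a_j+\deg\psi_j$. By going far enough along the sequence at each stage, we can ensure that

$$a_j-d_{j-1}>\max\{R,\ \max m_1,\dots,\max m_{j-1}\},\tag{4}$$

$$\sum_{R<|\nu|\le d_{j-1}}|c_{\gamma-\nu}(\psi_j)|^2\le\delta^2\qquad\text{for all }\gamma\in A_j.\tag{5}$$

*Step 2) Choice of translations.* The function $h_j=S_{A_j}\psi_j\cdot\overline{\varphi_j}$ has integral $\beta$, and $\|h_j\|_2^2\le16K^{4r}=16J$. For independent uniform $\tau_1,\dots,\tau_J\in\mathbb T$, it follows that

$$E\,\Big\|\frac1J\sum_jh_j(\cdot-\tau_j)-\beta\Big\|_2^2\le16 .$$

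Fix translations for which the norm is at most $4$, and translate both $\varphi_j$ and $\psi_j$ by $\tau_j$. This preserves (4), (5) and the conclusions of Lemma 4. We may thus assume that

$$\Big\|\frac1J\sum_jh_j-\beta\Big\|_2\le4.\tag{6}$$

*Step 3) A Riesz product.* Define $f_0=1$, $f_j=f_{j-1}\,(1+\operatorname{Re}(e_{a_j}\psi_j))$ and $f=f_J$. Then $0\le f_j\le2^j$, and $f_j$ has degree at most $d_j$. The spectrum of $f_j-f_{j-1}$ lies in $\{|k|\ge a_j-d_{j-1}\}$. By (4), every $f_j$ is a density, and $c_\nu(f_j)=0$ for $0<|\nu|\le R$.

Let $k=a_j+\gamma$ with $\gamma\in A_j$. Since $0<k\le\max m_j$, (4) gives $c_k(f)=c_k(f_j)$. Since $k>d_{j-1}$, only the term $\frac12f_{j-1}e_{a_j}\psi_j$ contributes to this coefficient. Hence

$$2c_k(f)=c_\gamma(\psi_j)+\sum_{R<|\nu|\le d_{j-1}}c_\nu(f_{j-1})\,c_{\gamma-\nu}(\psi_j).$$

By (5) and the Cauchy–Schwarz inequality, the last sum has modulus at most $2^J\delta=1/K$. Therefore $F_j=2e_{-a_j}S_{m_j}f$ satisfies

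$$\Pi F_j=S_{A_j}\psi_j+E_j,\qquad\|E_j\|_\infty\le1.\tag{7}$$

*Step 4) Conclusion.* Let $b=2W(2^J)>0$, which we may assume finite. As $\max_j|F_j|\le2\alpha^M(f)$, Lemma 1 applies with $t=b$. It gives a single function $G$ that serves for all $j$. The spectrum of $\varphi_j$ lies in $[0,\infty)$, so by Lemma 1 and (7),

$$\int GF_j\,\overline{\varphi_j}=\int G\,(\Pi F_j)\,\overline{\varphi_j}=\int Gh_j+\int GE_j\,\overline{\varphi_j}.$$

The left side has modulus at most $b$, and the last integral has modulus at most $1$. Averaging over $j$ and using (6), we obtain

$$b+1\ge\Big|\int G\cdot\frac1J\sum_jh_j\Big|\ge\beta\int G-4\ge\frac\beta e-4 .$$

This is (3). ■

We now pass to divergence, using Baire's theorem and the random translations of Stein (1961). A *Young function* is a convex $\Phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The Orlicz space $L_\Phi$ has the norm $\|f\|_\Phi=\inf\{s>0:\int\Phi(|f|/s)\le1\}$ and embeds continuously in $L_1$. The set $\mathcal D_\Phi$ of probability densities in $L_\Phi$ is therefore a complete metric space. For $\Phi(t)=t$ it consists of all densities.

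**Theorem 2** ***Divergence for Arbitrary Frequency Sets.*** *Let $\{m_n\}$ be finite subsets of $\mathbb Z$ with $\sup_n\#m_n=\infty$. Let $\Phi$ be a Young function with $\Phi(t)=o(t\log\log t)$ as $t\to\infty$. Then, for every $f$ in a dense $G_\delta$ subset of $\mathcal D_\Phi$,*

$$\limsup_{n\to\infty}|\alpha_n(f)(x)|=\infty\qquad\text{a.e.}$$

**Proof.**

For $k\ge1$, let $\mathcal V_k$ be the set of $f\in\mathcal D_\Phi$ with $\lambda\{\alpha^M(f)>k\}>1-1/k$. It is open, because each $\alpha_n$ is continuous from $L_1$ to $L_\infty$. Every $f\in\bigcap_k\mathcal V_k$ has the stated property, so it suffices to show that $\mathcal V_k$ is dense. Fix $f_0\in\mathcal D_\Phi$ and $0<\eta<1$.

Apply Theorem 1, and split the resulting function into the positive and negative parts of its real and imaginary parts. For large $H$ we obtain $t>0$ and a function $u$, with $0\le u\le H$ and $\int u\le1$, such that

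$$tp\ge c'\log\log H,\qquad\text{where }p=\lambda\{\alpha^M(u)>t\}.$$

Here $c'>0$ does not depend on $H$. Let $N=\lceil2k/p\rceil\le3k/p$, and define

$$g=\frac1N\sum_{i=1}^Ns_i\,u(\cdot-\tau_i),$$

where the $s_i\in[0,1]$ and $\tau_i\in\mathbb T$ are independent and uniform. Since $0\le g\le H$ and $\int g\le1$, convexity gives

$$\|g\|_\Phi\le\rho(H):=\max\{1,\Phi(H)/H\}=o(\log\log H).$$

Put $\varepsilon=\eta/\rho(H)$ and fix $x$. With probability at least $1-e^{-2k}$, the translations are such that $|\alpha_n(u)(x-\tau_i)|>t$ for some $i$ and $n$. Fix such a pair, and condition on all variables except $s_i$. The inequality $|\alpha_n(f_0+\varepsilon g)(x)|\le2k$ then confines $s_i$ to an interval of length at most

$$\frac{4kN}{\varepsilon t}\le\frac{12k^2\rho(H)}{\eta\,c'\log\log H},$$

which tends to zero as $H\to\infty$. For large $H$, the expected measure of $\{\alpha^M(f_0+\varepsilon g)\le2k\}$ is thus less than $1/k$.

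Choose $g$ for which this measure is less than $1/k$. Then $f=(f_0+\varepsilon g)/(1+\varepsilon\int g)$ belongs to $\mathcal V_k$, and $\|f-f_0\|_\Phi\le\eta(1+\|f_0\|_\Phi)$. ■

The hypothesis on the sets is necessary, since $\alpha^M(f)\le\|f\|_1\sup_n\#m_n$. If the cardinalities are bounded by $L$, dominated convergence shows that an a.e. limit of $\alpha_n(f)$ has at most $L$ nonzero coefficients. So no deterministic sequence is pointwise universally unbiased.

Convexity is not needed for the existence of a divergent density. Let $\chi\ge0$ be nondecreasing with $\chi(t)=o(t\log\log t)$, and take

$$\Phi(t)=\int_0^t\Big(1+\sup_{1\le v\le1+s^2}\frac{\chi(v)}v\Big)ds .$$

This $\Phi$ satisfies the hypothesis of Theorem 2. For each $s>0$ we have $\Phi(t/s)\ge\chi(t)/(2s)$ for large $t$, so every $f\in\mathcal D_\Phi$ has $\int\chi(f)<\infty$.

**Example 1** *Consider the intervals $\{|k|\le2^j\}$, $j\ge1$. Lie (2012) proved that their maximal operator satisfies*

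$$\|\alpha^M(f)\|_{1,\infty}\le C\|f\|_1\log\log\left(e^e+\|f\|_\infty/\|f\|_1\right).$$

*Hence $W(H)=O(\log\log H)$, and the order in Theorem 1 is attained. No sequence of frequency sets of unbounded cardinality has a smaller order than the dyadic intervals.*

*Di Plinio (2014, Theorem 1.1) proved that these sums converge a.e. on $L\log\log L\,\log\log\log\log L$. So for $\theta>1$, some sequence is asymptotically unbiased a.e. for all densities in $L(\log\log L)^\theta$. By Theorem 2, no sequence is when $0\le\theta<1$. We do not decide the case $\theta=1$.*

**Example 2** *Let $\mathbb G$ be a compact metrizable abelian group with its Haar probability. Call a sequence of finite sets of characters exhaustive if each character belongs to all but finitely many of them. Then a pointwise universally unbiased exhaustive sequence exists if and only if $\mathbb G$ is totally disconnected.*

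*Indeed, $\mathbb G$ is totally disconnected exactly when all its characters have finite order (Rudin, 1962, Section 2.5). In that case, take finite subgroups $m_n$ increasing to the dual group, and apply the martingale convergence theorem.*

*Otherwise some character $\zeta:\mathbb G\to\mathbb T$ has infinite order, and it maps Haar measure to $\lambda$. For any exhaustive sequence, $S_{m_n}(f\circ\zeta)=(S_{m_n'}f)\circ\zeta$, where $m_n'=\{k:e_k\circ\zeta\in m_n\}$ and $\#m_n'\to\infty$. Theorem 2 gives a density whose bias is unbounded a.e. In particular, this happens on $\mathbb T^d$ for exhaustive truncation regions of every shape.*

## 3. POINTWISE CONVERGENCE OF THE ESTIMATOR

Theorem 2 immediately gives $\limsup_nE|\widehat f_n(x)-f(x)|=\infty$ a.e. for a generic density, whenever $\sup_n\#m_n=\infty$. For convergence in probability, we must exclude that the variation term compensates the bias. We do so under a condition that holds whenever the variance is bounded at the uniform density, where it equals $\#(m_n\setminus\{0\})/n$. We make no claim about convergence in probability when $\#m_n/n\to\infty$.

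**Theorem 3** ***Failure of Weak Consistency.*** *Assume that $\#m_n\to\infty$ and $\#m_n=O(n)$ along some subsequence, and let $\Phi$ be as in Theorem 2. For every $f$ in a dense $G_\delta$ subset of $\mathcal D_\Phi$ and almost every $x$, some subsequence of $|\widehat f_n(x)|$ tends to infinity in probability. In particular, the estimator is not weakly PUC.*

**Proof.**

Apply Theorem 2 to the given subsequence, and fix $x$ at which $\alpha_n(f)(x)$ is unbounded. Let $Y_n$ be the real or the imaginary part of $\widehat f_n(x)$, chosen so that $|EY_n|\to\infty$ along a further subsequence. We may also assume that $\operatorname{Var}Y_n$ is bounded or tends to infinity.

In the first case, Chebyshev's inequality gives $|Y_n|\to\infty$ in probability. In the second, $Y_n$ is a sum of independent variables bounded by $\#m_n/n=O(1)$. By Lindeberg's theorem, its standardized distribution function converges uniformly to the normal one. Hence $\Pr(|Y_n|\le L)\to0$ for every $L$. ■

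**Example 3** *Let $m_n=\{|k|\le2^{j_n}\}$, where $2^{j_n}$ is the largest power of two not exceeding $n^{1/3}$. The kernel is bounded by $3n^{1/3}$. By Hoeffding's inequality and the Borel–Cantelli lemma, the variation term tends to zero almost surely at each $x$. By Example 1, this estimator is strongly consistent a.e. for every density in $L(\log\log L)^\theta$ with $\theta>1$. By Theorem 3, no sequence with $\#m_n\to\infty$ and $\#m_n=O(n)$ is even weakly consistent a.e. for all densities in such a class with $0\le\theta<1$.*

The last result shows that the frequency sets must be deterministic for this obstruction to arise.

**Proposition 1** ***Consistency with a Data-Driven Cut-off.*** *There are integers $\widehat N_n\le n^{1/5}$, depending only on $X_1,\dots,X_n$, such that the estimator with frequency set $\{|k|\le\widehat N_n\}$ is strongly PUC.*

**Proof.**

Let $N_n=\lfloor n^{1/5}\rfloor$, $\varepsilon_n=3n^{-1/5}$ and $\widetilde c_{n,k}=n^{-1}\sum_{i\le n}\overline{e_k(X_i)}$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\max_{|k|\le N_n}|\widetilde c_{n,k}-c_k(f)|\le n^{-2/5}$ for all large $n$. For these $n$,

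$$\sum_{|k|\le N_n}|\widetilde c_{n,k}-c_k(f)|\le\varepsilon_n.\tag{8}$$

Let $s_Nf$ and $\sigma_Nf$ be the ordinary partial sums and Fejér means. Define

$$\Delta_n=\int\min\{1,|s_{N_n}f-\sigma_{N_n}f|\}\,d\lambda,$$

and let $\widetilde\Delta_n$ be the same expression computed from the $\widetilde c_{n,k}$. Both $s_Nf$ and $\sigma_Nf$ converge to $f$ in measure, and $\sigma_Nf\to f$ a.e. (Zygmund, 1959, Chapters III and VII). Thus $\Delta_n\to0$. By (8), almost surely $|\widetilde\Delta_n-\Delta_n|\le\varepsilon_n$ for large $n$.

Set $\nu_0=1$, and let $\nu_j$ be the first $n>\nu_{j-1}$ with $\widetilde\Delta_n+\varepsilon_n\le2^{-j}$. Put $\widehat N_n=N_{\nu_j}$ for $\nu_j\le n<\nu_{j+1}$. Almost surely, all the $\nu_j$ are finite and $\Delta_{\nu_j}\le2^{-j}$ for large $j$. Then $\sum_j\Delta_{\nu_j}<\infty$, so $s_{N_{\nu_j}}f-\sigma_{N_{\nu_j}}f\to0$ a.e. Hence $s_{\widehat N_n}f\to f$ a.e.

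By (8), the estimator differs from $s_{\widehat N_n}f$ by at most $\varepsilon_n$, uniformly in $x$, for large $n$. It therefore converges to $f$ a.e. with probability one, and Fubini's theorem completes the proof. ■
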